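\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qm}{\mathbb{Q}_m}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\bh}{\widehat{\beta}^{\mathrm{DR}}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{\bf A Short Proof of Asymptotic Normality for Doubly Robust Covariate Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider fitting a parametric regression model for a test population whose outcomes are unobserved, using labeled data whose covariates follow another distribution. For this task, Kato, Matsui, and Inokuchi (2023) introduced a cross-fitted doubly robust estimator. Their main theorem states that it is asymptotically normal when the model is correct and the product of two nuisance errors is $o_p(n^{-1/2})$. The usual route to such a result treats consistency, the Hessian, and the score separately. We give a shorter proof. The outcomes and both nuisance estimators affect the minimization only through one linear functional. In polar coordinates around the true parameter, a single uniform law of large numbers then covers both the risk and its Hessian, and two comparisons of risk values finish the argument. The proof includes consistency and needs no uniform bound on the nuisance estimators. It also shows that the original Hessian assumption is redundant when the second derivative of the model is locally dominated. Finally, we state three regularity conditions that the original theorem leaves implicit and show by counterexamples that none of them can be deleted.
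\end{abstract}

\section{Introduction}
Suppose that outcomes are recorded in one population and predictions are needed in another. The two populations share the conditional law of the outcome but differ in the law of the covariates. The classical response to such a covariate shift is to weight each training loss by the ratio of the covariate densities \citep{Shimodaira}. In practice this ratio is estimated, and its error passes to the fitted model.

\citet{KMI}, henceforth KMI, correct the weighted risk with an estimate of the regression function and use cross-fitting. Their Theorem~4.3 states that the resulting doubly robust (DR) estimator is asymptotically normal at rate $\sqrt n$, although each nuisance estimator may converge more slowly.

Their proof follows the standard pattern for double machine learning (DML), which expands the first-order condition. A complete proof of this kind needs three limits, each involving the estimated nuisances: one for the risk, to obtain consistency, one for the Hessian, and one for the score. KMI take consistency for granted and assume that the Hessian converges.

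We work instead with one exact identity. For a displacement $t=|t|v$ from the true parameter $\beta_0$, the empirical risk satisfies
\[
\Rh(\beta_0+t)-\Rh(\beta_0)=|t|^2\kappa_n(t,v)-2t^\top S .
\]
The curvature $\kappa_n$ is continuous on a compact set of pairs $(t,v)$. It describes the risk where $t\neq0$ and the Hessian where $t=0$, so the first two limits become one. Moreover, the nuisances enter $\kappa_n$ and the score $S$ through the same linear functional, so one lemma removes them from both. The only limit theorems used are the classical central limit theorem and the classical uniform law of large numbers.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:dr} defines the estimator and states the theorem. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:thm} and~\ref{app:lem} contain the whole proof, and Appendix~\ref{app:ex} contains the counterexamples.

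\section{Basic Setup}
\label{sec:setup}
We use the setting of KMI. The symbol $|\cdot|$ denotes the Euclidean norm or the corresponding operator norm.

\subsection{Observations}
The train data are $n$ i.i.d.\ copies of $(Y,X)\in\mathbb{R}\times\mathcal{X}$, where $\mathcal X\subset\mathbb R^d$. The test data are $m$ i.i.d.\ copies of $\widetilde X\in\mathcal X$, independent of the train data. Throughout, $m=\rho n$ for a fixed $\rho>0$, and $n\to\infty$. We write $\Pn$ and $\Qm$ for the two sample averages, and $\E_p$ and $\E_q$ for the two population expectations.

\subsection{Covariate Shift}
Let $p$ and $q$ be the densities of $X$ and $\widetilde X$, and let $\|\cdot\|_2$ be the norm of $L^2(p)$. Both populations have the same conditional law of the outcome given the covariates. Denote its mean by $f_0(x)$ and its variance by $\sigma^2(x)$, and put $\varepsilon=Y-f_0(X)$.

\begin{assumption}[Bounded outcome]
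\label{asm:y}
There is a constant $C$ with $|Y|\le C$.
\end{assumption}

\begin{assumption}[Bounded density ratio]
\label{asm:r}
We have $q=r_0p$, where $0\le r_0\le C_r$ for a constant $C_r$.
\end{assumption}

In particular, $L^2(p)\subset L^2(q)$. KMI also bound the covariates, which we do not need.

\subsection{Parametric Regression Models}
The model is $\mathcal G=\{g_\beta:\beta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ compact. Dots denote derivatives in $\beta$.

\begin{assumption}[Identification and smoothness]
\label{asm:id}
The test risk $\E_q[(Y-g_\beta)^2]$ has a unique minimizer $\beta_0$ in $\Theta$. For each $x$, the map $\beta\mapsto g_\beta(x)$ is twice differentiable.
\end{assumption}

We abbreviate $\dot g=\dot g_{\beta_0}$ and $\ddot g=\ddot g_{\beta_0}$.

\begin{assumption}[Implicit regularity]
\label{asm:reg}
(i) The point $\beta_0$ is interior to $\Theta$. (ii) The function $\dot g$ is bounded. (iii) The functions $|\ddot g|$ and $G:=\sup_{\beta\in\Theta}|g_\beta|$ belong to $L^2(p)$.
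\end{assumption}

\begin{remark}
KMI do not list Assumption~\ref{asm:reg}, but it supplies steps that their proof takes without comment. They use the first-order condition, which (i) justifies. They bound $\dot g$ by a constant in their Appendix~D, which is (ii). They apply a law of large numbers to terms in $\ddot g$ and treat the estimator as consistent, which (iii) justifies. Appendix~\ref{app:ex} shows that the theorem is false if any one of (i)--(iii) is deleted. Parts (ii) and (iii) hold whenever the model and its first two derivatives are bounded, as for polynomial and logistic models with bounded covariates.
\end{remark}

\subsection{Model Specification}
The theorem concerns a correctly specified model, $f_0\in\mathcal G$. The test risk equals $\E_q[(g_\beta-f_0)^2]+\E_q[\sigma^2]$, so Assumption~\ref{asm:id} then gives
\begin{equation}
\label{eq:id}
g_{\beta_0}=f_0,\qquad \E_q[(g_\beta-f_0)^2]>0\quad\text{for }\beta\ne\beta_0 .
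\end{equation}

\section{DR Covariate Shift Adaptation}
\label{sec:dr}
Take $n$ and $m$ even, and split each sample at random into two folds of equal size. For $\ell\in\{1,2\}$, let $\widehat f_{(-\ell)}$ and $\widehat r_{(-\ell)}$ be estimators of $f_0$ and $r_0$ computed from the train and test data outside fold $\ell$. Inside $\Pn$ and $\Qm$, the symbols $\widehat f$ and $\widehat r$ stand for $\widehat f_{(-\ell)}$ and $\widehat r_{(-\ell)}$ at each observation of fold $\ell$. The DR estimator $\bh$ minimizes
\[
\Rh(\beta)=\Pn\Big[\big\{(Y-g_\beta)^2-(\widehat f-g_\beta)^2\big\}\widehat r\Big]+\Qm\big[(\widehat f-g_\beta)^2\big]
\]
over $\Theta$. This is one half of the objective of KMI. As usual, minimizers and intermediate points in Taylor's formula are chosen measurably.

\subsection{Asymptotic Normality}

\begin{assumption}[Local condition]
\label{asm:local}
At least one of the following holds.
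\begin{itemize}
\item[(a)] There is a matrix $D$ such that $\nabla^2\Rh(\beta_n)\pto D$ for every random sequence $\beta_n\pto\beta_0$.
\item[(b)] There is $H\in L^2(p)$ such that $|\ddot g_\beta|\le H$ for all $\beta$ in a ball around $\beta_0$.
\end{itemize}
\end{assumption}

Alternative (a) is the convergence required by Assumption~4.1 of KMI. Alternative (b) can be checked from the model without reference to the estimators. The next condition is their Assumption~4.2.

\begin{assumption}[Nuisance rates]
\label{asm:rate}
For $\ell\in\{1,2\}$, the errors $\|\widehat f_{(-\ell)}-f_0\|_2$ and $\|\widehat r_{(-\ell)}-r_0\|_2$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.
\end{assumption}

Define
\[
J=\E_q[\dot g\dot g^\top],\qquad \Sigma=\E_q[\sigma^2r_0\,\dot g\dot g^\top],\qquad \Omega=J^{-1}\Sigma J^{-1},
\]
where $J$ is nonsingular, as the formula for $\Omega$ presupposes.

\begin{theorem}
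\label{thm:main}
Let $f_0\in\mathcal G$, and let Assumptions~\ref{asm:y}--\ref{asm:reg}, \ref{asm:local}, and \ref{asm:rate} hold. Then
\[
\bh-\beta_0=J^{-1}\Pn[r_0\varepsilon\dot g]+o_p(n^{-1/2}),
\qquad
\sqrt n\,\big(\beta_0-\bh\big)\dto\mathcal N(0,\Omega).
\]
\end{theorem}

With alternative (a), this is Theorem~4.3 of KMI with its implicit conditions written out. With alternative (b), it gives the same conclusion with no assumption on the empirical Hessian. Appendix~\ref{app:thm} proves both cases together. The uniform bounds on $\widehat f$ and $\widehat r$ used in the original proof are not needed. Corollary~4.4 of KMI follows at once.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, for every $x\in\mathcal X$,
\[
\sqrt n\,\big(f_0(x)-g_{\bh}(x)\big)\dto\mathcal N\big(0,\dot g(x)^\top\Omega\,\dot g(x)\big).
\]
\end{corollary}
\begin{proof}
Apply the delta method to $\beta\mapsto g_\beta(x)$.
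\end{proof}

\subsection{The Linear Structure of the Risk}
For a function $u$ on $\mathcal X$, define
\[
L(u)=\Pn\big[\widehat r\,(Y-\widehat f)\,u\big]+\Qm\big[(\widehat f-f_0)\,u\big].
\]
The terms $g_\beta^2$ cancel in the train part of $\Rh$. Since $g_{\beta_0}=f_0$, expanding the squares gives
\begin{equation}
\label{eq:basic}
\Rh(\beta)-\Rh(\beta_0)=\Qm\big[(g_\beta-f_0)^2\big]-2L(g_\beta-f_0).
\end{equation}
The quadratic term contains neither an outcome nor a nuisance estimator. These all sit in $L$, which is linear and does not depend on $\beta$. The proof applies $L$ to two objects: the gradient $\dot g$ and the normalized Taylor remainder of the model.

\section{Related Work}
\label{sec:related}
The DR correction descends from the augmented weighting of \citet{RRZ}, and its use with cross-fitting was developed by \citet{DML}. Under a covariate shift, \citet{Liu} and \citet{YanChen} study related estimating equations. \citet{LeeMa} prove finite-sample risk bounds for the minimizer of the DR risk. Their parametric bound assumes three bounded derivatives, bounded nuisance estimators, and an empirical risk with a unique local minimum.

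The shortest earlier proof that we know of a nonlinear DML limit theorem is that of \citet{Syrgkanis}. Like KMI, it expands the first-order condition, inverts the empirical Hessian, and then treats the score. Consistency is a hypothesis there, to be checked by a further argument such as that of \citet{NM}. It also requires bounded nuisance estimators that each converge faster than $n^{-1/4}$, so it does not cover Assumption~\ref{asm:rate}. Our proof replaces the separate analyses of the risk and of the Hessian by the single limit \eqref{eq:ulln}. It uses no consistency theorem, no first-order condition, and no inverse of a random matrix.

Several ingredients are borrowed. Part (i) of Lemma~\ref{lem:L} is the standard cross-fitting estimate. It is essentially Lemma~1 of \citet{CNNSS}, and its proof is the conditional mean and variance calculation reviewed by \citet{Kennedy}. Splitting a least-squares criterion into a squared norm and a linear noise term is classical \citep{Jennrich,vdG}. The two comparisons that end the proof are those of \citet[Section~VII.1]{Pollard}. Normalizing a model and adjoining its limiting directions is familiar from locally conic models \citep{DCG} and from regression without identifiability \citep{Rynkiewicz}. Our contribution is to apply this last device to the second-order remainder in \eqref{eq:basic}, where it merges the global and local parts of the analysis.

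\section{Conclusion}
\label{sec:concl}
The asymptotic normality of the DR estimator follows from an exact identity for the risk, one lemma on a linear functional, and two comparisons. The same argument proves consistency and removes the uniform bounds on the nuisance estimators. For models with a locally dominated second derivative, it also removes the Hessian assumption.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}
We use the uniform law of large numbers (ULLN) in the following form \citep[Lemma~2.4]{NM}. Let $\phi_a(z)$ be measurable in $z$ and continuous in $a$ on a compact Euclidean set, with $\E\sup_a|\phi_a(Z)|<\infty$. Then $a\mapsto\E\phi_a(Z)$ is continuous, and i.i.d.\ averages of $\phi_a(Z)$ converge to it in probability, uniformly in $a$.

The nuisance estimators are handled by the next lemma, which is proved in Appendix~\ref{app:lem}.

\begin{lemma}
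\label{lem:L}
Let Assumptions~\ref{asm:y}, \ref{asm:r}, and \ref{asm:rate} hold.
\begin{itemize}
\item[(i)] If $u$ is bounded, then $L(u)=\Pn[r_0\varepsilon u]+o_p(n^{-1/2})$.
\item[(ii)] If $u_a(x)$ is continuous in $a$ on a compact Euclidean set for each $x$, and $M:=\sup_a|u_a|$ belongs to $L^2(p)$, then $\sup_a|L(u_a)|\pto0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Polar coordinates.}
Consider the compact set
\[
K=\{(t,v):\ \beta_0+t\in\Theta,\ |v|=1,\ t=|t|v\}.
\]
It contains one point for each admissible $t\ne0$, and all directions $v$ at $t=0$. Define $w_{t,v}$ by
\[
g_{\beta_0+t}-f_0=t^\top\dot g+|t|^2w_{t,v}\quad(t\neq0),
\qquad w_{0,v}=\tfrac12v^\top\ddot g\,v .
\]
By Taylor's formula with Peano's remainder, $w_{t,v}(x)$ is continuous on $K$ for each $x$. Substituting into \eqref{eq:basic} gives
\begin{equation}
\label{eq:polar}
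\Rh(\beta_0+t)-\Rh(\beta_0)=|t|^2\kappa_n(t,v)-2t^\top S,
\end{equation}
where
\[
S=L(\dot g),\qquad
\kappa_n(t,v)=\Qm\big[(v^\top\dot g+|t|w_{t,v})^2\big]-2L(w_{t,v}).
\]
The bounded vector $r_0\varepsilon\dot g$ has mean zero and covariance $\E_p[r_0^2\sigma^2\dot g\dot g^\top]=\Sigma$. Lemma~\ref{lem:L}(i), applied to each coordinate, and the central limit theorem yield
\begin{equation}
\label{eq:clt}
\sqrt n\,S=\sqrt n\,\Pn[r_0\varepsilon\dot g]+o_p(1)\dto\mathcal N(0,\Sigma).
\end{equation}

\textbf{Step 2: The curvature.}
For $\gamma>0$, let $K_\gamma$ be the compact subset of $K$ on which $t=0$ or $|t|\ge\gamma$. There $|w_{t,v}|\le|\ddot g|+2G/\gamma^2+|\dot g|/\gamma$, and this bound lies in $L^2(p)\subset L^2(q)$. Lemma~\ref{lem:L}(ii) and the ULLN give
\begin{equation}
\label{eq:ulln}
\sup_{K_\gamma}|\kappa_n-\kappa|\pto0,
\qquad \kappa(t,v):=\E_q\big[(v^\top\dot g+|t|w_{t,v})^2\big],
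\end{equation}
with $\kappa$ continuous on $K_\gamma$. For $t\neq0$ we have $\kappa(t,v)=\E_q[(g_{\beta_0+t}-f_0)^2]/|t|^2>0$ by \eqref{eq:id}, and $\kappa(0,v)=v^\top Jv>0$. Hence $\min_{K_\gamma}\kappa>0$.

Assumption~\ref{asm:local} serves only to show that, for random $(t_n,v_n)\in K$,
\begin{equation}
\label{eq:local}
t_n\pto0\quad\Longrightarrow\quad\kappa_n(t_n,v_n)=v_n^\top Jv_n+o_p(1).
\end{equation}
Under (a), compare \eqref{eq:polar} with Taylor's formula. For small $t$, including $t=0$, this gives $\kappa_n(t,v)=\frac12v^\top\nabla^2\Rh(\beta_0+\theta t)v$ for some $\theta\in[0,1]$. So $\kappa_n(t_n,v_n)-\kappa_n(0,v_n)\pto0$, and \eqref{eq:ulln} at $t=0$ gives \eqref{eq:local}. Under (b), we have $|w_{t,v}|\le H$ for small $t$. So \eqref{eq:ulln} and the uniform continuity of $\kappa$ hold on all of $K$, which again gives \eqref{eq:local}.

\textbf{Step 3: Two comparisons.}
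Put $\hat t=\bh-\beta_0$, and choose $\hat v$ with $(\hat t,\hat v)\in K$. Comparing $\hat t$ with $0$ in \eqref{eq:polar} gives
\begin{equation}
\label{eq:rate}
|\hat t|\,\kappa_n(\hat t,\hat v)\le2|S|=O_p(n^{-1/2}).
\end{equation}
For each $\gamma>0$, $\min_{K_\gamma}\kappa_n$ has a positive limit in probability, so \eqref{eq:rate} forces $\Pr(|\hat t|\ge\gamma)\to0$. Then \eqref{eq:local} and \eqref{eq:rate} give $\hat t=O_p(n^{-1/2})$.

Now put $t^*=J^{-1}S$. It is also $O_p(n^{-1/2})$, and $\beta_0+t^*\in\Theta$ with probability tending to one because $\beta_0$ is interior. For $t\in\{\hat t,t^*\}$, equations \eqref{eq:polar} and \eqref{eq:local} read
\[
\Rh(\beta_0+t)-\Rh(\beta_0)=(t-t^*)^\top J(t-t^*)-t^{*\top}Jt^*+o_p(1/n).
\]
Comparing $\hat t$ with $t^*$ gives $(\hat t-t^*)^\top J(\hat t-t^*)\le o_p(1/n)$. Thus $\hat t=J^{-1}S+o_p(n^{-1/2})$, and \eqref{eq:clt} completes the proof.
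\end{proof}

\section{Proof of Lemma~\ref{lem:L}}
\label{app:lem}
Write $\delta=\widehat f-f_0$ and $\eta=\widehat r-r_0$. Since $\widehat r(Y-\widehat f)=(r_0+\eta)(\varepsilon-\delta)$,
\[
L(u)-\Pn[r_0\varepsilon u]=A(u)-\Pn[\eta\delta u],
\qquad
A(u):=\Pn[(\eta\varepsilon-r_0\delta)u]+\Qm[\delta u].
\]
Every term is the mean of two one-fold terms, so we may let $\Pn$ and $\Qm$ average over a single fold, of sizes $n/2$ and $m/2$. Let $\E'$ be the expectation given the other fold. Under $\E'$, the functions $\delta$ and $\eta$ are fixed and the observations are independent. We work on the event that $\|\delta\|_2$ and $\|\eta\|_2$ are finite, which depends only on the other fold and has probability tending to one.

If $Z_n\ge0$ and $\E'Z_n\pto0$, then $Z_n\pto0$, because $\E[Z_n\wedge1]\le\E[(\E'Z_n)\wedge1]\to0$. The Cauchy--Schwarz inequality gives $\E'\Pn|\eta\delta|\le\|\eta\|_2\|\delta\|_2$. As $\varepsilon$ and $r_0$ are bounded, Assumption~\ref{asm:rate} therefore implies
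\[
\Pn|\eta\delta|=o_p(n^{-1/2}),
\qquad
e^2:=\E_p[(\eta\varepsilon-r_0\delta)^2]+\E_q[\delta^2]=o_p(1).
\]

\paragraph{Step 1: Proof of (i).}
The product term satisfies $|\Pn[\eta\delta u]|\le\|u\|_\infty\Pn|\eta\delta|=o_p(n^{-1/2})$. Next, $\E'A(u)=0$, because $\E[\varepsilon\mid X]=0$ and $\E_p[r_0\delta u]=\E_q[\delta u]$. By independence,
\[
\E'\big[nA(u)^2\big]\le2(1+1/\rho)\|u\|_\infty^2\,e^2\pto0 .
\]
Hence $A(u)=o_p(n^{-1/2})$.

\paragraph{Step 2: Proof of (ii).}
We have $\max_iM(X_i)\le\{\sum_iM(X_i)^2\}^{1/2}=O_p(\sqrt n)$, so
\[
\sup_a|\Pn[\eta\delta u_a]|\le\max_iM(X_i)\;\Pn|\eta\delta|\pto0 .
\]
By the Cauchy--Schwarz inequality,
\[
\E'\sup_a|A(u_a)|\le\E_p\big[|\eta\varepsilon-r_0\delta|M\big]+\E_q\big[|\delta|M\big]\le(1+\sqrt{C_r})\|M\|_2\,e\pto0 .
\]
Finally, $r_0\varepsilon u_a$ has mean zero and an integrable envelope, so $\sup_a|\Pn[r_0\varepsilon u_a]|\pto0$ by the ULLN. \qed

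\section{Counterexamples without the Regularity Conditions}
\label{app:ex}
This appendix is not used in the proof. Each example satisfies all the hypotheses listed by KMI and two of the three parts of Assumption~\ref{asm:reg}, yet the conclusion of Theorem~\ref{thm:main} fails.

Let $m=n$, let $X$ and $\widetilde X$ be uniform on $(0,1)$, and let $Y$ be uniform on $(-1,1)$ and independent of $X$. Then $r_0=1$ and $f_0=0$. In each example $k=1$ and $\beta_0=0$. Unless stated otherwise, $\widehat f=f_0$ and $\widehat r=r_0$.

\paragraph{Without (i).}
Take $g_\beta=\beta$ and $\Theta=[0,1]$. The Hessian equals $2$ and $\Omega=1/3$. Since $\bh\ge0$, the limit cannot be $\mathcal N(0,\Omega)$.

\paragraph{Without (ii).}
Take $g_\beta(x)=\beta x^{-1/4}$ and $\Theta=[-1,1]$. Then $J=2$, $\Sigma=2/3$, and the Hessian $2\Qm[\dot g^2]$ converges to $4$. Let $I_n$ be the indicator of $(0,n^{-2/3})$, and put $\widehat f=I_n$ and $\widehat r=1+I_n$. Both nuisance errors equal $n^{-1/3}$, so Assumption~\ref{asm:rate} holds. However,
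\[
S-\Pn[Y\dot g]=\Pn[(Y-2)I_n\dot g]+\Qm[I_n\dot g]
\]
has mean $-\frac43n^{-1/2}$ and variance $O(n^{-4/3})$. With probability tending to one, $\bh=S/\Qm[\dot g^2]$. Hence $\sqrt n\,\bh\dto\mathcal N(-2/3,1/6)$, which is not centered.

\paragraph{Without (iii).}
Let $\varphi\ge0$ be smooth and supported in $[-\frac12,\frac12]$, with $\varphi(0)=1$. Take $\Theta=[-1,2]$ and
\[
g_\beta(x)=\beta+x^{-2}\varphi\big((\beta-1-x)/x^3\big).
\]
For $\beta\le1$ we have $g_\beta=\beta$, so both alternatives of Assumption~\ref{asm:local} hold. For $\beta>1$ we have $g_\beta\ge\beta$, so $\beta_0=0$ is the unique minimizer of the test risk.

With probability tending to one, some train observation has $X_i\le n^{-3/4}$ and $Y_i\ge1/2$. At $\beta=1+X_i$, the second term of $g_\beta(x)$ vanishes unless $|x-X_i|\le x^3/2$. That inequality implies $x\le2X_i$, and hence $|x-X_i|\le4X_i^3$. The probability that another train or test covariate lies this close to some $X_i\le n^{-3/4}$ is at most
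\[
2n^2\int_0^{n^{-3/4}}8x^3\,dx=4/n .
\]
So, with probability tending to one, this $\beta$ satisfies
\[
\Rh(\beta)-\Rh(0)=\beta^2-2\beta\,\Pn[Y]-\frac{2Y_i}{nX_i^2}\le8-\sqrt n .
\]
On $[-1,1]$, the same difference equals $\beta^2-2\beta\,\Pn[Y]\ge-1$. Therefore $\Pr(\bh>1)\to1$, and the estimator is inconsistent.

\end{document}
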